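\documentclass[orivec]{llncs}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\lines}{\mathcal{L}}
\newcommand{\points}{\mathcal{P}}
\newcommand{\cover}{\mathcal{R}}
\DeclareMathOperator{\stab}{\mathsf{STAB}}
\DeclareMathOperator{\xc}{\mathsf{xc}}

\spnewtheorem{lem}[theorem]{Lemma}{\bfseries}{\itshape}

\begin{document}

\title{A simple lower bound for stable set polytopes of bipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Aprile, Faenza, Fiorini, Huynh, and Macchia proved that the stable set polytope
of an $n$-vertex bipartite graph can have extension complexity
$\Omega(n\log n)$. We derive this from a single observation: joining two
bipartite graphs by a matching, from one side of the first to one side of the
second, preserves the existence of a fooling set with one entry per edge. The
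argument needs no weights or estimates, and gives graphs whose stable set
polytopes have extension complexity $\frac14 n\log_2 n+O(n)$. We also give a
short proof of the $\Omega(n\log n)$ bound for the original examples, the
incidence graphs of finite projective planes.
\end{abstract}

\section{Introduction}

An \emph{extension} of a polytope $P$ is a polytope that has $P$ as an affine
image, and the \emph{extension complexity} $\xc(P)$ is the least number of
facets that an extension can have. It measures how small a linear program for
$P$ can be made by adding variables.

A much studied case is the \emph{stable set polytope} $\stab(G)$, whose vertices
are the characteristic vectors of the stable sets of an $n$-vertex graph $G$.
Fiorini, Massar, Pokutta, Tiwary, and de Wolf~\cite{FMPTW15} found graphs with
$\xc(\stab(G))\geqslant 2^{\Omega(\sqrt n)}$, and G\"o\"os, Jain, and
Watson~\cite{GJW18} reached $2^{\Omega(n/\log n)}$. Perfect graphs need only
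$n^{O(\log n)}$ facets, by a theorem of Yannakakis~\cite{Yannakakis91}; see Hu
and Laurent~\cite{HL17} for further upper bounds.

When $G=(V,E)$ is bipartite, we have the classical description
\begin{equation}\label{eq:stab}
\stab(G)=\{x\in[0,1]^V \mid x_u+x_v\leqslant 1 \text{ for all } uv\in E\}.
\end{equation}
If no vertex is isolated, the constraints $x_v\leqslant1$ are redundant, so the
extension complexity lies between $n$ and $n+|E|$. Aprile, Faenza, Fiorini,
Huynh, and Macchia~\cite{AFFHM17} sharpened both ends of this range.

\begin{theorem}\label{thm:upper}
Every $n$-vertex bipartite graph $G$ has $\xc(\stab(G))=O(n^2/\log n)$.
\end{theorem}

The harder of their two results is that some bipartite graphs require
$\Omega(n\log n)$ facets. Our main contribution is a simple proof of this lower
bound, in the following explicit form.

\begin{theorem}\label{thm:lower}
Whenever $n\geqslant2$ is a power of two, there is an $n$-vertex bipartite graph
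$G$ with $\xc(\stab(G))\geqslant\frac14 n(1+\log_2 n)$.
\end{theorem}

The only earlier proof we know of is the one in~\cite{AFFHM17}. It takes the
incidence graph of a projective plane, puts weights on exponentially many
entries of the slack matrix, and bounds the weight of each rectangle through a
case analysis and three binomial identities. Ours is an induction: we double the
graph, add a matching, and extend a fooling set by three one-line rules.

Fooling sets were applied to cubes and Birkhoff polytopes by Fiorini, Kaibel,
Pashkovich, and Theis~\cite{FKPT13}. The closest precedent for our argument is
\cite[Section~2]{AFFHM17}, which introduces tight fooling sets and constructs
them for $3$-regular bipartite graphs without $4$-cycles, where they have linear
size. That construction also splits the edges into three classes, and its stable
sets of the form ``one side minus a vertex'' reappear in ours.

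The lower bound is also stated in~\cite{AFFHM17} specifically for projective
planes. So that nothing is lost, we prove this form too, by a separate short
argument.

\begin{theorem}\label{thm:planes}
If $G$ is the point-line incidence graph of a projective plane of order $q$, and
$n=q^2+q+1$, then
\[
\xc(\stab(G))\geqslant n\ln(1+q/2)\geqslant\tfrac13\, n\ln n.
\]
\end{theorem}

\textbf{Paper Organization.} Section~\ref{sec:prelim} recalls the standard
covering bound. For completeness, Section~\ref{sec:upper} proves
Theorem~\ref{thm:upper}, with no new idea. Section~\ref{sec:lower} contains the
proof of Theorem~\ref{thm:lower}, and Section~\ref{sec:planes} that of
Theorem~\ref{thm:planes}. The last three sections are independent of each other.

\section{Rectangle Covers and Tight Fooling Sets}\label{sec:prelim}

Let $G$ be a graph. A set of vertices \emph{meets} an edge if it contains one of
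its ends, and \emph{misses} it otherwise. A \emph{rectangle} is a product
$I\times J$ of a set $I$ of edges and a family $J$ of stable sets in which every
member of $J$ misses every member of $I$. A \emph{rectangle cover} for $G$ is a
family of rectangles whose union contains every pair $(e,S)$ consisting of an
edge $e$ and a stable set $S$ that misses $e$.

The next lemma is a special case of the rectangle covering bound of
Yannakakis~\cite{Yannakakis91}. We include the usual geometric proof
(see~\cite{FKPT13}).

\begin{lem}\label{lem:cover}
Every graph $G$ has a rectangle cover of size at most $\xc(\stab(G))$.
\end{lem}

\begin{proof}
Let $Q$ be a polytope and $\pi$ an affine map with $\pi(Q)=\stab(G)$. For each
stable set $S$, choose $y_S\in Q$ that maps to its characteristic vector. For
each edge $e=uv$, let $Q_e$ be the face of $Q$ on which
$\pi(y)_u+\pi(y)_v=1$. Then $S$ misses $e$ if and only if $y_S\notin Q_e$, that
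is, if and only if some facet of $Q$ contains $Q_e$ but not $y_S$. Hence the
sets $\{e\mid Q_e\subseteq\Phi\}\times\{S\mid y_S\notin\Phi\}$, one for each
facet $\Phi$ of $Q$, form a rectangle cover. \qed
\end{proof}

A \emph{tight fooling set} of $G$ assigns to each edge $e$ a stable set $S_e$
missing $e$, in such a way that
\[
S_e \text{ meets } f \quad\text{or}\quad S_f \text{ meets } e
\qquad\text{for all distinct } e,f\in E(G).
\]
No rectangle contains two of the pairs $(e,S_e)$. By Lemma~\ref{lem:cover}, a
graph with a tight fooling set therefore satisfies
\begin{equation}\label{eq:fool}
\xc(\stab(G))\geqslant|E(G)|.
\end{equation}

\section{A Direct Upper Bound}\label{sec:upper}

In~\cite{AFFHM17}, Theorem~\ref{thm:upper} is deduced by duality from a bound for
edge polytopes~\cite{FKPT13}, which rests on Tuza's biclique
covers~\cite{Tuza84}. One can instead write the extension down, using the block
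construction of biclique covers that goes back to Lupanov~\cite{Lupanov56}.

\begin{proof}[of Theorem~\ref{thm:upper}]
Let $(A,B)$ be a bipartition of $G$, assume $n\geqslant2$, and put
$k\coloneqq\lceil\frac12\log_2 n\rceil$. Split $A$ into at most
$\lceil n/k\rceil$ blocks of size at most $k$. Introduce a variable $y_U$ for
each nonempty subset $U$ of a block, and impose
\[
\begin{array}{ll}
0\leqslant x_v\leqslant1 & \text{for each vertex } v,\\[2pt]
x_a\leqslant y_U\leqslant1\qquad & \text{for each } U \text{ and each } a\in U,\\[2pt]
x_b+y_U\leqslant1 & \text{if } U \text{ is the set of all neighbours of }
 b\in B \text{ in some block}.
\end{array}
\]
These constraints imply those of~\eqref{eq:stab}. Conversely, each
$x\in\stab(G)$ satisfies them with $y_U=\max_{a\in U}x_a$. They thus define an
extension of $\stab(G)$, with at most
$2n+\lceil n/k\rceil\big((k+1)2^k+n\big)=O(n^2/\log n)$ facets. \qed
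\end{proof}

\section{A Simple Lower Bound}\label{sec:lower}

In view of~\eqref{eq:fool}, we look for bipartite graphs with many edges and a
tight fooling set. The following lemma produces them. Its proof arranges three
classes of edges in a cycle, so that the stable sets of each class meet all the
edges of the next.

\begin{lem}\label{lem:join}
Let $G_1$ and $G_2$ be vertex-disjoint bipartite graphs with bipartitions
$(A_1,B_1)$ and $(A_2,B_2)$. Let $G$ be their union together with a matching $F$
between $A_1$ and $B_2$, so that $G$ has bipartition
$(A_1\cup A_2,B_1\cup B_2)$. If $G_1$ and $G_2$ have tight fooling sets, then so
does $G$.
\end{lem}

\begin{proof}
Write $E_i\coloneqq E(G_i)$, and let $(S_e)_{e\in E_i}$ be a tight fooling set of
$G_i$. For each edge $e$ of $G$, define
\[
T_e\coloneqq
\begin{cases}
S_e\cup A_2 & \text{if } e\in E_1,\\
S_e\cup\{a\in A_1\mid ab\in F \text{ for some } b\notin S_e\}
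  & \text{if } e\in E_2,\\
(B_1\cup B_2)\setminus\{b\} & \text{if } e=ab\in F \text{ with } b\in B_2.
\end{cases}
\]
In all three cases $T_e$ misses $e$. Moreover:
\begin{itemize}
\item If $e\in E_1$, then $T_e$ is stable, since all neighbours of $A_2$ lie in
$B_2$. It meets every edge of $E_2$.
\item If $e\in E_2$, then $T_e$ is stable within each $G_i$ and contains exactly
one end of each edge of the matching $F$. So it is stable, and it meets every
edge of $F$.
\item If $e\in F$, then $T_e$ lies in one side of $G$, so it is stable. It meets
every edge of $E_1$ and of $F\setminus\{e\}$.
\end{itemize}
This gives the fooling condition for two edges from different classes among
$E_1,E_2,F$, and for two edges of $F$. For two edges of the same $E_i$ the
condition is inherited from $G_i$, because $T_e\supseteq S_e$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $H_1$ be a single edge $e$, with the tight fooling set $S_e=\varnothing$.
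Obtain $H_{k+1}$ by applying Lemma~\ref{lem:join} to two copies of $H_k$ and a
perfect matching between $A_1$ and $B_2$. By induction, $H_k$ is bipartite with
$2^{k-1}$ vertices on each side, and has a tight fooling set. Its number of
edges satisfies $m_1=1$ and $m_{k+1}=2m_k+2^{k-1}$, so $m_k=(k+1)2^{k-2}$. With
$n=2^k$, inequality~\eqref{eq:fool} gives
$\xc(\stab(H_k))\geqslant m_k=\frac14n(1+\log_2n)$. \qed
\end{proof}

Since $\stab(H_k)$ has at most $m_k+n$ facets, the bound is exact for these
graphs up to an additive term of $n$.

\section{A Short Proof for Projective Planes}\label{sec:planes}

We now prove Theorem~\ref{thm:planes}. A projective plane of order
$q\geqslant2$ has $n=q^2+q+1$ lines, which we view as sets of points. Each line
has $q+1$ points, each point is on $q+1$ lines, and two distinct lines share
exactly one point. The incidence graph has an edge $p\ell$ whenever $p\in\ell$.

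Two ideas below come from~\cite{AFFHM17}: the stable sets $S(X)$ (for nonempty
$X$), and the plan of sharing each rectangle equally among its lines. The change
is that we sample the points of $X$ independently and integrate over their
density. This removes the explicit weights, the binomial identities, the study
of minimal sets $X$, and the case distinction. A similar sum over dyadic
densities is used by Pelleriti and Pokutta~\cite[Lemma~2.6]{PP26} for the
spanning tree polytope.

\begin{proof}[of Theorem~\ref{thm:planes}]
Let $\cover$ be a rectangle cover for $G$. For $R=I\times J\in\cover$, let
$\points_R$ and $\lines_R$ be the sets of points and of lines that are ends of
edges in $I$. Every stable set in $J$ is disjoint from $\points_R\cup\lines_R$.

Fix a line $\ell$, and let $\cover_\ell\coloneqq\{R\in\cover\mid\ell\in\lines_R\}$.
For $R\in\cover_\ell$, let $C_R$ be the set of points in which the other lines
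of $\lines_R$ cross $\ell$. Put $c_R\coloneqq|C_R|$ and
$a_R\coloneqq|\points_R\cap\ell|\geqslant1$. Note that
$|\lines_R|\leqslant1+qc_R$. Let $0<t\leqslant\frac12$. As $ct^c\leqslant t$ for
every integer $c\geqslant0$,
\begin{equation}\label{eq:lines}
|\lines_R|\,t^{c_R}\leqslant(1+qc_R)\,t^{c_R}\leqslant1+qt.
\end{equation}

Choose $p\in\ell$ uniformly at random, and then put each point of
$\ell\setminus\{p\}$ into a set $X$ independently with probability $t$. The set
\[
S(X)\coloneqq X\cup\{\text{lines } \ell'\neq\ell \mid \ell'\cap X=\varnothing\}
\]
is stable and misses $p\ell$, so $(p\ell,S(X))$ lies in some $R\in\cover_\ell$.
Since $S(X)$ is then disjoint from $\points_R\cup\lines_R$, we have
\[
p\in\points_R,\qquad X\cap\points_R=\varnothing,\qquad C_R\subseteq X.
\]
For a given $R$, these three conditions are incompatible if $C_R$ intersects
$\points_R$, and otherwise hold together with probability
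$\frac{a_R}{q+1}(1-t)^{a_R-1}t^{c_R}$. The union bound and~\eqref{eq:lines} give
\[
1\leqslant\sum_{R\in\cover_\ell}\frac{a_R}{q+1}(1-t)^{a_R-1}t^{c_R}
\leqslant\frac{1+qt}{q}\sum_{R\in\cover_\ell}\frac{a_R(1-t)^{a_R-1}}{|\lines_R|}.
\]
Multiply by $q/(1+qt)$ and integrate over $0<t\leqslant\frac12$. Because
$\int_0^1a(1-t)^{a-1}\,dt=1$ for $a\geqslant1$, we obtain
\[
\ln(1+q/2)\leqslant\sum_{R\in\cover_\ell}\frac1{|\lines_R|}.
\]

Finally, add these inequalities over all $n$ lines $\ell$. Each rectangle $R$
occurs $|\lines_R|$ times, so $n\ln(1+q/2)\leqslant|\cover|$.
Lemma~\ref{lem:cover} now yields the first inequality of the theorem. The second
holds because $(1+q/2)^3\geqslant q^2+q+1$ for $q\geqslant2$. \qed
\end{proof}

\begin{thebibliography}{9}

\bibitem{AFFHM17}
M.~Aprile, Y.~Faenza, S.~Fiorini, T.~Huynh, and M.~Macchia.
Extension complexity of stable set polytopes of bipartite graphs.
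In \emph{Graph-Theoretic Concepts in Computer Science (WG 2017)}, LNCS 10520,
pages 75--87, 2017. arXiv:1702.08741.

\bibitem{FKPT13}
S.~Fiorini, V.~Kaibel, K.~Pashkovich, and D.~O. Theis.
Combinatorial bounds on nonnegative rank and extended formulations.
\emph{Discrete Math.}, 313:67--83, 2013.

\bibitem{FMPTW15}
S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de Wolf.
Exponential lower bounds for polytopes in combinatorial optimization.
\emph{J. ACM}, 62(2), Article 17, 2015.

\bibitem{GJW18}
M.~G\"o\"os, R.~Jain, and T.~Watson.
Extension complexity of independent set polytopes.
\emph{SIAM J. Comput.}, 47:241--269, 2018.

\bibitem{HL17}
H.~Hu and M.~Laurent.
On the linear extension complexity of stable set polytopes for perfect graphs.
arXiv:1706.05496, 2017.

\bibitem{Lupanov56}
O.~B. Lupanov.
On rectifier and switching-and-rectifier schemes (in Russian).
\emph{Dokl. Akad. Nauk SSSR}, 111:1171--1174, 1956.

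\bibitem{PP26}
N.~Pelleriti and S.~Pokutta.
A superquadratic lower bound on the extension complexity of the spanning tree
polytope. arXiv:2612.14834, version dated December 9, 2026.

\bibitem{Tuza84}
Zs.~Tuza.
Covering of graphs by complete bipartite subgraphs; complexity of 0--1 matrices.
\emph{Combinatorica}, 4:111--116, 1984.

\bibitem{Yannakakis91}
M.~Yannakakis.
Expressing combinatorial optimization problems by linear programs.
\emph{J. Comput. System Sci.}, 43:441--466, 1991.

\end{thebibliography}

\end{document}
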